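\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem*{defin*}{Definition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A strict hierarchy of separability thresholds]{A strict hierarchy of separability thresholds for random quantum covariance matrices}
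\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the random Gaussian states that Lepp\"aj\"arvi, Nechita and Sengupta build from the Gaussian Orthogonal Ensemble, with variance $\sigma^2/2n$ for $n\to\infty$ modes. The modes are shared by a fixed number $k$ of parties, each holding a positive fraction of them. We prove that the amount of white noise needed to make the state fully separable converges almost surely. The limit is zero for two parties. For every $k\ge3$ it is strictly positive, and it strictly decreases whenever two parties merge. Hence for every $k\ge3$ there is an interval of noise levels in which the typical state is entangled but becomes separable as soon as any two parties merge. In this interval the relative entropy of entanglement grows at least linearly in $n$, and no local Gaussian protocol, on any number of copies, produces an entangled state of $o(n)$ modes. The change between two and three parties comes from the non-amenability of the free product of $k\ge 3$ copies of $\mathbb Z_2$.

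\medskip
\noindent\textbf{Keywords.} Gaussian state, multipartite entanglement, bound entanglement, random matrices, free probability.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 81P40, 60B20, 46L54.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Random states show which kinds of entanglement are common and which are exceptional. In finite dimension this point of view was developed by Hayden, Leung and Winter \cite{HLW}. Aubrun, Szarek and Ye \cite{ASY} located the separability threshold of random induced states up to logarithmic factors, and found a range of parameters in which bound entanglement is typical. For mixed Gaussian states, Lepp\"aj\"arvi, Nechita and Sengupta \cite{LNS} proposed the following model, which we state in their large-$n$ normalization.

\begin{defin*}
Fix $\sigma>0$. Let $G$ be a real symmetric $2n\times2n$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $\sigma^2/2n$ off the diagonal and $\sigma^2/n$ on it. The associated \emph{random quantum covariance matrix} (RQCM) is
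\[
S_G:=G+\lambda_{\max}(\ii J-G)\,I,\qquad J=J_{2n}=\begin{bmatrix}0&1\\-1&0\end{bmatrix}^{\oplus n}.
\]
\end{defin*}

They proved that the shift $\lambda_{\max}(\ii J-G)$ tends to an explicit constant $R(\sigma)$, and that $S_G+\eps I$ eventually has positive partial transpose across a given cut, for each $\eps>0$. Separability is decided by a semidefinite program with order $n^2$ unknowns. They explored it numerically for two parties and left its analytic study open.

We solve this program to leading order for any fixed number of parties, in terms of a variational problem in free probability. Throughout the paper, $\sigma>0$ and $k\ge2$ are fixed, and party $j$ holds $n_j$ modes, chosen independently of $G$, with
\[
n_j/n\to p_j>0,\qquad p=(p_1,\dots,p_k).
\]
Passing from $S_G$ to $S_G+\eps I$ adds classical white noise to every mode. Let $\eps_n$ be the least $\eps\ge0$ for which $S_G+\eps I$ describes a fully separable state of the $k$ parties. We prove the following.
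\begin{itemize}
\item There is a \emph{sharp threshold}: $\eps_n$ converges almost surely to a constant $\eps_p=\eps_p(\sigma)$ (Corollary \ref{cor:two} and Theorem \ref{thm:limit}).
\item The threshold is \emph{zero for two parties and positive for three or more}, for every $\sigma$ and every $p$ (Corollary \ref{cor:two} and Theorem \ref{thm:gap}).
\item The thresholds form a \emph{strict hierarchy}: if $k\ge3$ and $p'$ is obtained from $p$ by merging two parties, then $\eps_{p'}<\eps_p$ (Theorem \ref{thm:strict}).
\item As $\max_jp_j\to0$, the thresholds tend to $1+2\sigma-R(\sigma)$ from below (Proposition \ref{prop:many}). For $\sigma=1$ this value is $3-\frac32\sqrt3\approx0.40$.
\item For $k\ge3$ and $0\le\eps<\eps_p$, the entanglement is \emph{extensive}: the relative entropy to the fully separable states is at least $cn$, and the trace-norm distance to them tends to its largest possible value $2$ (Theorem \ref{thm:volume}).
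\item For $\eps>0$, the entanglement \emph{cannot be concentrated} by local Gaussian protocols: from any number of copies, every output with at most $c\min(\eps^2,1)\,n$ modes is fully separable (Theorem \ref{thm:noconc}).
\end{itemize}
In particular, a slightly noisy RQCM shared by three parties is separable across all three cuts, so no pure entanglement can be distilled from it. Yet one copy distinguishes it almost perfectly from every fully separable state.

Here is the mechanism. A witness for $k$-party entanglement is governed by $k$ involutions, that is, by a representation of $\Gamma=\mathbb Z_2*\dots*\mathbb Z_2$. Representations of dimension $o(n)$ do no better, asymptotically, than the uncertainty relation. For two parties these are all that one needs. For $k\ge3$ we use the regular representation. Non-amenability makes its spectral edge produce a witness whose rank is proportional to $n$, and this witness can be improved. The possibility of improving it is detected by a quantity which we compute exactly, and which is a positive multiple of $k-2$ (Proposition \ref{prop:identity}).

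Gaussian states of three modes that are separable across every cut without being fully separable were constructed by Giedke, Kraus, Lewenstein and Cirac \cite{GKLC}. Our results show that this class, and its analogue for every $k\ge 3$, is typical for noisy RQCMs on an interval of noise levels. Other related work is discussed in Section \ref{sec:previous}. Two questions are not addressed here: a closed form for $\eps_p$ when $k\ge3$, and the probability of bipartite separability exactly at the threshold $\eps=0$.

Section \ref{sec:background} sets up a family of entanglement tests, and Section \ref{sec:low} evaluates those of low order on RQCMs. Section \ref{sec:free} introduces the limiting variational problem. Section \ref{sec:three} proves the gap for three or more parties, and Section \ref{sec:conv} deduces convergence. Section \ref{sec:partition} compares different partitions. Section \ref{sec:below} describes the entanglement below the threshold.

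\section{Gaussian states and their multipartite entanglement}\label{sec:background}

Put $N=2n$. A quantum covariance matrix is a real symmetric $N\times N$ matrix $S\ge\ii J$. Its centered Gaussian state $\rho_S$ is determined by
\[
\Tr\big(\rho_S\,e^{\ii\xi^T\hat x}\big)=e^{-\xi^TS\xi/2},\qquad\xi\in\R^N,
\]
where the vector $\hat x$ of quadratures is normalized so that the vacuum has $S=I$. We write $\|\cdot\|$ for the operator norm. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.

Let $P_j$ be the projection onto the coordinates of party $j$, and set
\[
K_j:=\ii JP_j .
\]
These matrices are Hermitian and purely imaginary, with $K_j^2=P_j$, $\Tr K_j=0$, and $K_iK_j=0$ for $i\ne j$.

\subsection{Full separability}
A state is \emph{fully separable} if it belongs to the closed convex hull of the $k$-fold product states, and \emph{entangled} otherwise. The next criterion is due to Werner and Wolf for two parties. Its general form is written out in \cite[Proposition 1]{Yang}.

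\begin{known}[\cite{WW,GKLC,Yang}]\label{th:WW}
The state $\rho_S$ is fully separable if and only if $S\ge\gamma_1\oplus\dots\oplus\gamma_k$ for some real symmetric matrices $\gamma_j\ge\ii J_{2n_j}$.
\end{known}

We also call the matrix $S$ fully separable in this case. The dual objects are the second-moment witnesses of Hyllus and Eisert \cite{HE}, which we grade by their rank.

\begin{defin}
For $V\in\R^{N\times r}$ put $w(V):=\sum_{j}\|V^TK_jV\|_1$. A real symmetric matrix $S$ \emph{passes the test of order $r$} if $\Tr(V^TSV)\ge w(V)$ for all $V\in\R^{N\times r}$.
\end{defin}

Both sides of the inequality depend only on $VV^T$. Let $\mathcal U_r$ be the set of Hermitian, purely imaginary $r\times r$ contractions. Since $\sgn(V^TK_jV)\in\mathcal U_r$,
\begin{equation}\label{eq:DU}
w(V)=\max_{U\in\mathcal U_r^k}\langle V,D_UV\rangle,\qquad D_UV:=\sum_jK_jVU_j .
\end{equation}
Here $D_U$ is a self-adjoint contraction on $\R^{N\times r}$ with the Hilbert--Schmidt inner product. The test of order $r$ is therefore equivalent to
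\begin{equation}\label{eq:LMI}
S\otimes I_r-\sum_jK_j\otimes U_j\ge0\qquad\text{for all }U\in\mathcal U_r^k .
\end{equation}

\begin{prop}\label{prop:tests}
A fully separable matrix passes the tests of all orders. Conversely, a matrix that passes the test of order $N$ is fully separable. If $k=2$, the test of order $4$ suffices.
\end{prop}

\begin{proof}
If $\gamma_j\ge\ii J_{2n_j}$ is real, then conjugation and convexity give $\gamma_j\ge x\,\ii J_{2n_j}$ for all $x\in[-1,1]$. Diagonalizing $U_j$ gives $\gamma_j\otimes I\ge\ii J_{2n_j}\otimes U_j$, and \eqref{eq:LMI} follows.

The fully separable matrices form a closed convex set $\mathcal C$ of positive matrices, stable under adding positive matrices. If $S\notin\mathcal C$, there is a real $Z\ge0$ with $\Tr(ZS)<\inf_{S'\in\mathcal C}\Tr(ZS')$. Adding a small multiple of $I$, we may assume $Z>0$. By Williamson's theorem, the $j$th diagonal block of $Z$ is
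\[
Z_j=L_j\Big(\bigoplus_i\nu_{ji}I_2\Big)L_j^T,\qquad L_j\text{ symplectic},\quad\nu_{ji}>0.
\]
The nonzero eigenvalues of $Z^{1/2}K_jZ^{1/2}$ are the numbers $\pm\nu_{ji}$, so
\begin{equation}\label{eq:wnu}
w(Z^{1/2})=2\sum_{j,i}\nu_{ji}.
\end{equation}
This equals $\Tr(ZS')$ for $S'=\bigoplus_j(L_jL_j^T)^{-1}\in\mathcal C$. Hence $V=Z^{1/2}$ violates the test of order $N$.

For $k=2$ we use a real form of Jordan's lemma on two involutions \cite{Jordan}. The kernel of $V^TK_jV$ has even dimension, so the maximum in \eqref{eq:DU} is attained at unitaries $U_1,U_2\in\mathcal U_N$. Then $O_j=\ii U_j$ is real orthogonal with $O_j^2=-I$. The symmetric matrix $O_1O_2+O_2O_1$ commutes with $O_1$ and $O_2$. If $x$ is one of its eigenvectors, the span of $x,O_1x,O_2x,O_1O_2x$ is invariant under both, and so is its orthogonal complement. Thus $I$ is a sum of real orthogonal projections $E_\alpha$ of rank at most $4$ that commute with $U_1,U_2$. The negative number $\Tr(V^TSV)-\langle V,D_UV\rangle$ is the sum of the same expressions for the matrices $VE_\alpha$. One of these is negative, so the test of order $4$ fails.
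\end{proof}

\subsection{Local Gaussian protocols}
A \emph{local Gaussian protocol} starts from any finite number of copies of $\rho_S$, each party holding its share of every copy. It consists of finitely many steps. In each step one party appends a Gaussian ancilla, applies a Gaussian unitary, discards modes, or makes a Gaussian measurement and announces the result. Steps may depend on earlier results, and postselection is allowed. Conditioned on the results, the output is a Gaussian state; see \cite{GC}.

\begin{prop}\label{prop:protocol}
If $S$ passes the test of order $r$, so does the covariance matrix of every conditional output of a local Gaussian protocol. In particular, every output with at most $r/2$ modes in total is fully separable.
\end{prop}

\begin{proof}
We follow the matrix in \eqref{eq:LMI}. Copies and local ancillas add positive direct summands. A local symplectic matrix $L$ satisfies $LK_jL^T=K_j$, so it acts by congruence. Discarding modes takes a principal submatrix.

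Suppose that party $j$ measures a set $B$ of modes, and let $A$ denote all the other modes. The new covariance matrix is $S_A-S_{AB}(S_B+\gamma)^{-1}S_{BA}$, where $\gamma\ge\ii J_B$ describes the measurement. Add the positive matrix $\gamma\otimes I+\ii J_B\otimes U_j$ to the $B$ block in \eqref{eq:LMI}. That block becomes $(S_B+\gamma)\otimes I$, and taking the Schur complement gives \eqref{eq:LMI} for the new covariance matrix. Homodyne measurements are limits of these. The last assertion follows from Proposition \ref{prop:tests}.
\end{proof}

\subsection{Previous work}\label{sec:previous}
Much of the work on random Gaussian states concerns pure states and the entropies or symplectic spectra of their marginals \cite{SDGP,FK,Iosue,Aurell}. Noisy four-mode RQCMs were studied numerically in \cite{SRA}.

Several of our tools have precedents. Bounding a spectral edge by Gaussian comparison is classical \cite[Theorem II.11]{DS}, and Collins and Yamagishi \cite{CY} use it for sums with matrix coefficients. The change of variable $\zeta(\omega)$ below is Biane's \cite{Biane}, and is already used in \cite{LNS}. The idea that matrix coefficients correlated with a random matrix can exceed the norm predicted by free probability comes from the theory of non-exact operator spaces \cite{JP}. Here we need such an excess for every $\sigma$ and $p$, already at $k=3$.

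\section{Tests of low order for random quantum covariance matrices}\label{sec:low}

Write $W=-G$, which has the same law as $G$, and define
\[
F(V):=\Tr(V^TWV)+w(V),\qquad t_n^{(r)}:=\max_{V\in\R^{N\times r},\ \|V\|_2=1}F(V),\qquad t_n:=t_n^{(N)}.
\]
The matrix $G+tI$ passes the test of order $r$ exactly when $t\ge t_n^{(r)}$. By Proposition \ref{prop:tests},
\begin{equation}\label{eq:epsn}
\eps_n=t_n-\lambda_{\max}(\ii J-G)\ge0 .
\end{equation}

We shall use the functions
\[
a(\omega)=\frac{\omega}{\omega^2-1},\qquad b(\omega)=\frac1{\omega^2-1},\qquad\zeta(\omega)=\omega+\sigma^2a(\omega).
\]
They satisfy
\begin{equation}\label{eq:ab}
a\pm b=\frac1{\omega\mp1},\qquad a^2-b^2=b,\qquad a'=-(a^2+b^2),\qquad b'=-2ab.
\end{equation}
Let $\omega_*$ be the unique solution of $\sigma^2(a^2+b^2)=1$ in $(1,\infty)$, namely $\omega_*^2=1+\frac\sigma2(\sigma+\sqrt{\sigma^2+8})$. Put $a_*=a(\omega_*)$ and $b_*=b(\omega_*)$. Since $\omega(a^2+b^2)=a+2ab$,
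\begin{equation}\label{eq:R}
R=R(\sigma):=\zeta(\omega_*)=2\sigma^2a_*(1+b_*).
\end{equation}

\begin{known}[{\cite[Proposition 4.1]{LNS}}]\label{th:LNS}
Almost surely, $\lambda_{\max}(\ii J-G)\to R$.
\end{known}

\begin{prop}\label{prop:low}
There is a constant $C_0=C_0(\sigma,k)$ such that, almost surely, for all large $n$ and all $1\le r\le N$,
\[
t_n^{(r)}\le R+C_0\sqrt{r/N}+N^{-1/4}.
\]
\end{prop}

\begin{proof}
Let $\Xi$ be an $N\times r$ matrix of independent $\mathcal N(0,1/N)$ variables, and write $|V|=(V^TV)^{1/2}$. We compare the processes $\Tr(V^TWV)$ and $2\sigma\langle\Xi,V|V|\rangle$. Their increments between $V_1$ and $V_2$ have variances
\[
\frac{2\sigma^2}N\|V_1V_1^T-V_2V_2^T\|_2^2\qquad\text{and}\qquad\frac{4\sigma^2}N\big\|V_1|V_1|-V_2|V_2|\big\|_2^2 .
\]
The second is the larger one. This is a case of the Araki--Yamagami inequality \cite{AY}, and follows by expanding both sides of
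\begin{multline*}
2\big\|V_1|V_1|-V_2|V_2|\big\|_2^2-\|V_1V_1^T-V_2V_2^T\|_2^2\\
=\|V_1^TV_1-V_2^TV_2\|_2^2+2\big\|V_1^TV_2-|V_1||V_2|\big\|_2^2 .
\end{multline*}
The Sudakov--Fernique inequality says that, of two bounded Gaussian processes with the same mean, the one with larger increment variances has the larger expected supremum \cite[Theorem 2.2.3]{AT}. With $y=\Xi|V|$, it gives
\[
\E\,t_n^{(r)}\le\E\max_{\|V\|_2=1}\ \max_{U\in\mathcal U_r^k}\Big(2\sigma\langle y,V\rangle+\langle V,D_UV\rangle\Big).
\]
Since $\|D_U\|\le1$, we have $0<(\omega_*-D_U)^{-1}\le a_*+b_*D_U$. Completing the square and using $\Tr|V|^2=1$,
\begin{align*}
2\sigma\langle y,V\rangle+\langle V,D_UV\rangle
&\le\omega_*+\sigma^2\langle y,(\omega_*-D_U)^{-1}y\rangle\\
&\le\omega_*+\sigma^2a_*\|y\|_2^2+\sigma^2b_*w(y)\\
&\le\omega_*+\sigma^2a_*\|\Xi^T\Xi\|+\sigma^2b_*\sum_j\|\Xi^TK_j\Xi\| .
\end{align*}

Let $B$ be $I$ or $JP_j$, and let $x,x'\in\R^r$ be unit vectors. By the Hanson--Wright inequality, $x^T\Xi^TB\Xi x'$ deviates from its mean by more than $u$ with probability at most $2e^{-cN\min(u,u^2)}$. A $\frac14$-net of the sphere with $9^r$ points \cite[Chapters 4 and 6]{Vershynin} then gives
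\[
\E\big\|\Xi^TB\Xi-N^{-1}\Tr(B)I_r\big\|\le C\sqrt{r/N}.
\]
Therefore $\E\,t_n^{(r)}\le R+C_0\sqrt{r/N}$.

Finally, each $F(V)$ with $\|V\|_2=1$ has variance at most $2\sigma^2/N$. Gaussian concentration gives $\mathbb P(t_n^{(r)}>\E\,t_n^{(r)}+N^{-1/4})\le e^{-\sqrt N/4\sigma^2}$. A union bound over $r$ and the Borel--Cantelli lemma finish the proof.
\end{proof}

\begin{cor}\label{cor:two}
If $k=2$, then $\eps_n\to\eps_p:=0$ almost surely.
\end{cor}

\begin{proof}
Here $t_n=t_n^{(4)}$ by Proposition \ref{prop:tests}. Combine Proposition \ref{prop:low}, Theorem \ref{th:LNS} and \eqref{eq:epsn}.
\end{proof}

\section{The large number of modes limit}\label{sec:free}

\subsection{The free model}
Let $\A=\mathbb C^{2k}$, with minimal projections $P_j^\pm$ of trace $p_j/2$. In this algebra we again write $K_j=P_j^+-P_j^-$ and $P_j=K_j^2$. Let $(\M,\tau)$ be the tracial von Neumann algebra generated by $\A$ and a centered semicircular element $s$ of variance $\sigma^2$, free from $\A$.

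\begin{known}[Asymptotic freeness, {\cite[Theorem 5.4.5]{AGZ}}]\label{th:free}
Almost surely, for every noncommutative polynomial $f$,
\[
N^{-1}\Tr f(W,K_1,\dots,K_k)\longrightarrow\tau\big(f(s,K_1,\dots,K_k)\big).
\]
\end{known}

Recall also that $\|W\|\to2\sigma$ almost surely. Entrywise complex conjugation of matrices corresponds to the conjugate-linear $*$-automorphism $x\mapsto\bar x$ of $\M$ that fixes $s$ and exchanges $P_j^+$ with $P_j^-$. We call $x$ \emph{real} if $\bar x=x$.

We use the standard Fock space description of this model \cite{Shl}:
\begin{equation}\label{eq:Fock}
L^2(\M)=\bigoplus_{d\ge0}L^2(\A)^{\otimes(d+1)}.
\end{equation}
The summand of degree $d=0$ is $L^2(\A)\subset L^2(\M)$. Left multiplication by $\A$ acts on the first tensor factor, right multiplication by $\A$ acts on the last one, and conjugation acts on all factors. Left multiplication by $s$ is $\sigma(\ell+\ell^*)$, where
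\[
\ell y=1\otimes y,\qquad\ell^*(x_0\otimes\dots\otimes x_d)=\tau(x_0)\,x_1\otimes\dots\otimes x_d,
\]
and $\ell^*$ vanishes in degree $0$.

\subsection{The limiting optimization problem}
In a tracial von Neumann algebra, $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\tau$. Products of unbounded elements are taken in the algebra of affiliated operators. We refer to \cite{AP} for these notions and for tracial ultraproducts.

\begin{defin}
For $0\le Z\in L^1(\M)$ put
\[
\Phi(Z):=\tau(sZ)+\sum_j\|Z^{1/2}K_jZ^{1/2}\|_1,
\]
and let $T_p$ be the supremum of $\Phi(Z)$ over all real $Z\ge0$ with $\tau(Z)=1$. Such a $Z$ with $\Phi(Z)=T_p$ is called a \emph{maximizer}.
\end{defin}

\begin{lemma}\label{lem:basic}
In a tracial von Neumann algebra, let $K$ be a self-adjoint contraction, let $0\le Z\in L^1$, and put $\phi(Z)=\|Z^{1/2}KZ^{1/2}\|_1$.
\begin{enumerate}[\upshape(a)]
\item We have $\phi(vv^*)=\|v^*Kv\|_1$ for $v\in L^2$, and $\phi$ is continuous in the $L^1$ norm.
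\item We have $\phi(Z)=\max\{\tau(KY):-Z\le Y\le Z\}$. In particular, $\phi$ does not decrease under the conditional expectation onto a subalgebra containing $K$.
\item If $Y$ attains this maximum, then $(Z+Y)K(Z-Y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the polar decomposition of $v$, H\"older's inequality, and the Powers--St\o rmer inequality $\|Z^{1/2}-Z'^{1/2}\|_2^2\le\|Z-Z'\|_1$.

The admissible $Y$ in (b) are exactly the elements $Z^{1/2}UZ^{1/2}$ with $U$ a self-adjoint contraction. Indeed, given $Y$, take for $U$ a weak$^*$ limit point of $(Z+\delta)^{-1/2}Y(Z+\delta)^{-1/2}$ as $\delta\downarrow0$. With $A=Z^{1/2}KZ^{1/2}$ we have $\tau(KY)=\tau(AU)$, whose maximum is $\|A\|_1$. This proves (b).

Write $A=A_+-A_-$. If $Y$ attains the maximum, then $\tau(A_+(1-U))+\tau(A_-(1+U))=0$. Both terms are nonnegative, so $A_+(1-U)=0$ and $(1+U)A_-=0$. Hence $(1+U)A(1-U)=0$. Multiplying on both sides by $Z^{1/2}$ gives (c).
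\end{proof}

\begin{prop}\label{prop:lower}
For every $t<T_p$ there are a constant $C$ and real $N\times N$ matrices $V_n$, depending on $W$, such that almost surely
\[
\limsup_n\|V_n\|\le C,\qquad N^{-1}\|V_n\|_2^2\to1,\qquad\lim_nN^{-1}F(V_n)>t.
\]
In particular, $\liminf_nt_n\ge T_p$ almost surely.
\end{prop}

\begin{proof}
Polynomials in $s,\ii K_1,\dots,\ii K_k$ with real coefficients are dense among the real elements of $L^2(\M)$. By Lemma \ref{lem:basic}(a), one of them, $v$, satisfies $\|v\|_2=1$ and $\Phi(vv^*)>t$. Let $V_n$ be the same polynomial evaluated at the real matrices $W,\ii K_1,\dots,\ii K_k$. Its norm is eventually bounded by a constant. Theorem \ref{th:free}, together with polynomial approximation of $|x|$ on a compact interval, gives $N^{-1}\|V_n\|_2^2\to1$ and $N^{-1}F(V_n)\to\Phi(vv^*)$.
\end{proof}

\section{Three or more parties}\label{sec:three}

The aim of this section is the following result.

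\begin{theorem}\label{thm:gap}
If $k\ge3$, then $T_p>R$.
\end{theorem}

Let $\Gamma=\langle u_1,\dots,u_k\mid u_1^2=\dots=u_k^2=e\rangle$, and let $(L\Gamma,\tau_\Gamma)$ be its group von Neumann algebra. For $k\ge3$ the group contains a free group of rank two, so it is not amenable. By Kesten's theorem \cite{Kesten}, a symmetric probability measure whose support generates a non-amenable group has convolution norm less than one. Thus
\begin{equation}\label{eq:Kesten}
\Pi:=\sum_jp_ju_j\in L\Gamma\qquad\text{satisfies}\qquad\|\Pi\|<1 .
\end{equation}
In $\M\otimes L\Gamma$ consider the self-adjoint elements
\[
D=\sum_jK_j\otimes u_j,\qquad H=s\otimes1+D .
\]
We have $D^2=1$, so $(\omega-D)^{-1}=a+bD$.

\subsection{A density at the spectral edge}
Set $K_0=1$, $u_0=e$, $p_0=1$, $c_0=a(\omega)$, and $c_j=b(\omega)$ for $j\ge1$. The vectors $K_0,\dots,K_k$ are orthogonal in $L^2(\A)$, with $\|K_i\|_2^2=p_i$. For $g\in\Gamma$ define
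\begin{equation}\label{eq:X}
X_g(\omega)=\sum_{d\ge0}X_g^{(d)},\qquad
X_g^{(d)}=\sigma^d\sum_{\substack{0\le i_0,\dots,i_d\le k\\u_{i_0}\cdots u_{i_d}=g}}c_{i_0}\cdots c_{i_d}\;K_{i_0}\otimes\dots\otimes K_{i_d}.
\end{equation}
By orthogonality,
\begin{equation}\label{eq:Xnorm}
\|X_g^{(d)}\|_2^2=\sigma^{2d}\,\tau_\Gamma\big(g^{-1}(|a|^2+|b|^2\Pi)^{d+1}\big).
\end{equation}
By \eqref{eq:Kesten} and the definition of $\omega_*$, we have $\sigma^2(|a|^2+|b|^2\|\Pi\|)<1$ on a complex disc around $\omega_*$. Each $X_g$ is therefore a holomorphic function on this disc, with values in $L^2(\M)$. Define
\[
\Psi_g:=-X_g'(\omega_*)\in L^2(\M).
\]

\begin{prop}\label{prop:edge}
The element $\Psi_e$ is real, and $\Psi_e\pm\Psi_{u_j}\ge0$ for $1\le j\le k$. Moreover,
\begin{equation}\label{eq:value}
\tau(\Psi_e)=\sigma^{-2},\qquad\tau(s\Psi_e)+\sum_{j=1}^k\tau(K_j\Psi_{u_j})=\sigma^{-2}R .
\end{equation}
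\end{prop}

\begin{proof}
A word in $u_1,\dots,u_k$ that equals $e$ has even length. Hence $X_e(\omega)$ is real for real $\omega$, and so is $\Psi_e$.

Now let $\omega=\omega_*+\ii\eta$ with $\eta\ne0$ real and small. Then
\[
|a|^2+|b|^2=\tfrac12\big(|\omega-1|^{-2}+|\omega+1|^{-2}\big)<\sigma^{-2}.
\]
Put $X^{(d)}=\sum_gX_g^{(d)}\otimes g$. Summing \eqref{eq:Xnorm} over $g$ gives $\|X^{(d)}\|_2^2=\sigma^{2d}(|a|^2+|b|^2)^{d+1}$. So $X(\omega)=\sum_dX^{(d)}$ converges in $L^2(\M)\otimes\ell^2(\Gamma)$. Definition \eqref{eq:X} says that
\[
X^{(0)}=a+bD,\qquad X^{(d+1)}=\sigma(a+bD)\,\ell X^{(d)}.
\]
Since $\ell^*(a+bD)\ell=a$, it follows that $(\omega-D)X=1+\sigma\ell X$ and $\ell^*X=\sigma aX$. Together these give $(\zeta-H)X=1$, where $\zeta=\zeta(\omega)$. Also
\[
\operatorname{Im}\zeta=\eta\big(1-\sigma^2(|a|^2+|b|^2)\big)
\]
is nonzero and has the sign of $\eta$. Hence $X(\omega)=(\zeta-H)^{-1}$, and
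\[
\frac{X(\omega_*-\ii\eta)-X(\omega_*+\ii\eta)}{2\ii\eta}=\frac{\operatorname{Im}\zeta}\eta\,|\zeta-H|^{-2}\ge0 .
\]
Apply the positive map $x\mapsto(\mathrm{id}\otimes\tau_\Gamma)\big(x\,(1\otimes(1\pm u_j))\big)$, which sends $\sum_g x_g\otimes g$ to $x_e\pm x_{u_j}$. Letting $\eta\to0$ gives $\Psi_e\pm\Psi_{u_j}\ge0$.

From the terms of degrees $0$ and $1$ in \eqref{eq:X},
\[
\tau(X_e)=a,\qquad\tau(sX_e)=\sigma^2a^2,\qquad\tau(K_jX_{u_j})=p_jb .
\]
Differentiating at $\omega_*$ and using \eqref{eq:ab}, we get $\tau(\Psi_e)=\sigma^{-2}$, $\tau(s\Psi_e)=2a_*$ and $\sum_j\tau(K_j\Psi_{u_j})=2a_*b_*$. Now \eqref{eq:value} follows from \eqref{eq:R}.
\end{proof}

\subsection{The edge density can be improved}
By Lemma \ref{lem:basic}(b), the density $\sigma^2\Psi_e$ has value at least $R$. To get a strict inequality, we show that the optimality condition in Lemma \ref{lem:basic}(c) fails.

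\begin{prop}\label{prop:identity}
Let $Q_j=\tau\big((\Psi_e+\Psi_{u_j})K_j(\Psi_e-\Psi_{u_j})K_j\big)$. Then
\[
\sum_{j=1}^k\frac{Q_j}{p_j}=(k-2)\,b_*^2 .
\]
\end{prop}

\begin{proof}
Fix $j$ and abbreviate $K=K_j$, $u=u_j$. For real $\omega,\tilde\omega$ near $\omega_*$, put
\[
B(\omega,\tilde\omega)=\langle X_e(\omega),KX_e(\tilde\omega)K\rangle-\langle X_u(\omega),KX_u(\tilde\omega)K\rangle .
\]
The elements $\Psi_e,\Psi_u$ are self-adjoint, and the cross terms in $Q_j$ cancel by traciality. Hence $Q_j=\partial_\omega\partial_{\tilde\omega}B(\omega_*,\omega_*)$. We compute $B$ degree by degree, writing $\tilde a=a(\tilde\omega)$ and $\tilde b=b(\tilde\omega)$.

In degree $0$ we have $X_e^{(0)}=a$ and $X_u^{(0)}=bK$. The contribution is $p_j(a\tilde a-b\tilde b)$.

In degree $d\ge1$, pair a word $(i_0,\dots,i_d)$ from the first argument with a word $(l_0,\dots,l_d)$ from the second. The interior letters must agree. At the left end, $\tau(K_{i_0}KK_{l_0})$ equals $p_j$ if $\{i_0,l_0\}=\{0,j\}$, and vanishes otherwise. The same holds at the right end. So the first word represents $xhy$, where $x,y\in\{e,u\}$ and $h$ is the product of the interior letters, and the second word represents $u\,xhy\,u$. If $xhy\in\{e,u\}$, the two words automatically represent the same element.

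An end with $x=e$ has weight $p_ja\tilde b$, and an end with $x=u$ has weight $p_jb\tilde a$; likewise for $y$. The interiors with product $h$ have total weight $\sigma^{-2(d-1)}\tau_\Gamma(h^{-1}\Theta^{d-1})$, where
\[
\Theta=\sigma^2(a\tilde a+b\tilde b\,\Pi).
\]
Only $h\in\{e,u\}$ can contribute. A term enters $B$ with sign $+$ if an even number of $x,h,y$ equal $u$, and with sign $-$ otherwise. Including the prefactor $\sigma^{2d}$, the contribution of degree $d$ is thus
\[
\sigma^2p_j^2\,(a\tilde b-b\tilde a)^2\;\tau_\Gamma\big((1-u)\Theta^{d-1}\big).
\]
We have $\|\Theta\|<1$ near $(\omega_*,\omega_*)$, and $a\tilde b-b\tilde a=(\omega-\tilde\omega)b\tilde b$. Summing over $d$,
\[
B=p_j(a\tilde a-b\tilde b)+\sigma^2p_j^2(\omega-\tilde\omega)^2b^2\tilde b^2\;\tau_\Gamma\big((1-u)(1-\Theta)^{-1}\big).
\]

By \eqref{eq:ab}, $a'^2-b'^2=(a^2-b^2)^2=b^2$. For smooth $f$, the mixed derivative of $(\omega-\tilde\omega)^2f(\omega,\tilde\omega)$ on the diagonal is $-2f$. At $\omega=\tilde\omega=\omega_*$ we have $1-\Theta=\sigma^2b_*^2(1-\Pi)$. Therefore
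\begin{equation}\label{eq:Qj}
\frac{Q_j}{p_j}=b_*^2\Big[1-2p_j\,\tau_\Gamma\big((1-u_j)(1-\Pi)^{-1}\big)\Big].
\end{equation}
Sum over $j$ and use $\sum_jp_j(1-u_j)=1-\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
By Proposition \ref{prop:edge} and Lemma \ref{lem:basic}(b),
\[
\|\Psi_e^{1/2}K_j\Psi_e^{1/2}\|_1\ge\tau(K_j\Psi_{u_j})\qquad(1\le j\le k).
\]
By Proposition \ref{prop:identity}, some $Q_j$ is positive. For this $j$, Lemma \ref{lem:basic}(c) shows that the inequality is strict. By \eqref{eq:value}, the real positive element $\sigma^2\Psi_e$ has trace one and $\Phi(\sigma^2\Psi_e)>R$.
\end{proof}

\begin{rem}
Give the edges of type $j$ in the Cayley tree of $\Gamma$ conductance $p_j$. The bracket in \eqref{eq:Qj} is the probability that such an edge is absent from the wired uniform spanning forest \cite[Chapter 10]{LP}. So $k-2$ is the degree of the tree minus the expected degree of that forest.
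\end{rem}

\section{Convergence of the threshold}\label{sec:conv}

Asymptotic freeness does not see witnesses that put a positive share of their trace on $o(n)$ directions. The gap $T_p>R$, combined with Proposition \ref{prop:low}, shows that optimal witnesses do not do this.

\begin{theorem}\label{thm:limit}
Let $k\ge3$. Then a maximizer of $\Phi$ exists, and almost surely
\[
t_n\to T_p,\qquad\eps_n\to\eps_p:=T_p-R>0 .
\]
\end{theorem}

\begin{proof}
Fix a realization for which $\|W\|$ is bounded and the conclusions of Theorems \ref{th:LNS} and \ref{th:free} and Propositions \ref{prop:low} and \ref{prop:lower} hold. By Theorem \ref{thm:gap} there are $\kappa>0$ and $\delta\in(0,\frac12)$ such that, for all large $n$,
\begin{equation}\label{eq:kappa}
t_n-t_n^{(r)}\ge\kappa\qquad\text{whenever }1\le r\le\delta N .
\end{equation}

Let $V\in\R^{N\times N}$ attain $t_n$. Multiplying on the right by an orthogonal matrix, we may assume that its columns are orthogonal, with decreasing norms. Let $m(r)$ be the sum of the squared norms of the first $r$ columns. For $r\le\delta N$, write $V=[V_1\ V_2]$, where $V_1$ has $r$ columns. If $E$ is the projection onto the range of $K_jV_1$, which has dimension at most $r$, then
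\[
\|V_1^TK_jV_2\|_1\le\|V_1\|_2\,\|EV_2\|_2\le\sqrt{m(r)\,(m(2r)-m(r))}.
\]
Splitting $V^TK_jV$ into four blocks gives
\[
t_n\le t_n^{(r)}m(r)+t_n(1-m(r))+2k\sqrt{m(r)\,(m(2r)-m(r))}.
\]
With \eqref{eq:kappa} this yields $\kappa^2m(r)\le4k^2(m(2r)-m(r))$, that is,
\[
m(r)\le\theta\,m(2r),\qquad\theta:=\frac{4k^2}{4k^2+\kappa^2}<1 .
\]
Hence $m(r_l)\le\theta^l$ for $r_l=\lfloor2^{-l}\delta N\rfloor$ and $l\ge1$.

Let $V_{(l)}$ be $V$ with its first $r_l$ columns replaced by zero, and put $Z_{n,l}=NV_{(l)}V_{(l)}^T$. Then
\[
\|Z_{n,l}\|\le2^l/\delta,\qquad N^{-1}\|Z_{n,l}-NVV^T\|_1\le\theta^l,\qquad F(V_{(l)})\ge t_n-C\theta^{l/2},
\]
where $C=2(\sup_n\|W\|+k)$.

Take a free ultrafilter along which $t_n$ tends to $t^*:=\limsup_nt_n$. By Theorem \ref{th:free}, $\M$ embeds in the corresponding tracial ultraproduct of the matrix algebras. Entrywise conjugation preserves $\M$, so it commutes with the conditional expectation onto $\M$. Let $Z_l\in\M$ be the conditional expectation of the bounded sequence $(Z_{n,l})_n$. It is real and positive. Using Lemma \ref{lem:basic}(b) in the ultraproduct for the last inequality,
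\[
|\tau(Z_l)-1|\le\theta^l,\qquad\|Z_l-Z_{l'}\|_1\le\theta^l+\theta^{l'},\qquad\Phi(Z_l)\ge t^*-C\theta^{l/2}.
\]
So $Z_l$ converges in $L^1(\M)$ to a real $Z\ge0$ of trace one. By Lemma \ref{lem:basic}(a) and Proposition \ref{prop:lower},
\[
T_p\ge\Phi(Z)\ge\limsup_nt_n\ge\liminf_nt_n\ge T_p .
\]
Thus $Z$ is a maximizer and $t_n\to T_p$. The claim about $\eps_n$ follows from \eqref{eq:epsn} and Theorem \ref{th:LNS}.
\end{proof}

\section{Varying the partition}\label{sec:partition}

\subsection{Merging two parties}
We first show that a maximizer cannot ignore a block of $s$.

\begin{lemma}\label{lem:block}
Let $Z$ be a maximizer of $\Phi$. Let $\mathcal E$ be a set of ordered pairs of minimal projections of $\A$, closed under $(q,q')\mapsto(q',q)$ and $(q,q')\mapsto(\bar q,\bar q')$. Put $s_1=\sum_{(q,q')\in\mathcal E}qsq'$. If $\tau(s_1Z)=0$, then $qZ=0$ for every $q$ that occurs in $\mathcal E$.
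\end{lemma}

\begin{proof}
The element $s_0=s-s_1$ is real and self-adjoint. Let $\M_0$ be the von Neumann algebra generated by $\A$ and $s_0$. The words $q_0\otimes\dots\otimes q_d$ in minimal projections form an orthogonal basis of \eqref{eq:Fock}. Let $\mathcal L$ be the closed span of the words with no adjacent pair in $\mathcal E$.

The operator $qsq'$ kills a word unless $q_0=q'$. In that case it produces one term with $q$ prepended and, if $d\ge1$ and $q_1=q$, one term with $q_0$ deleted. Hence $\mathcal L$ is invariant under $\A$ and $s_0$, so $L^2(\M_0)\subset\mathcal L$. For $v\in\mathcal L$, the vector $s_1v$ has no deletion terms, and
\begin{equation}\label{eq:s1}
s_1v=\sigma\sum_{(q,q')\in\mathcal E}q\otimes q'v\ \perp\ \mathcal L,\qquad\|s_1v\|_2^2=\sigma^2\sum_{(q,q')\in\mathcal E}\tau(q)\|q'v\|_2^2 .
\end{equation}

Let $Z_0$ be the conditional expectation of $Z$ onto $\M_0$, and let $v=Z_0^{1/2}$. Both are real. By \eqref{eq:s1} and the hypothesis,
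\[
\tau(sZ_0)=\tau(s_0Z_0)=\tau(s_0Z)=\tau(sZ).
\]
So $Z_0$ is again a maximizer, by Lemma \ref{lem:basic}(b).

Put $U_j=\sgn(vK_jv)\in\M_0$, so that $\bar U_j=-U_j$. The map $\mathcal Hy=sy+\sum_jK_jyU_j$ is bounded and self-adjoint on the real Hilbert space of real elements of $L^2(\M)$. It satisfies
\[
\langle y,\mathcal Hy\rangle\le\Phi(yy^*)\le T_p\|y\|_2^2,
\]
with equality at $y=v$. Hence $\mathcal Hv=T_pv$, that is,
\[
s_1v=T_pv-s_0v-\sum_jK_jvU_j\in L^2(\M_0).
\]
By \eqref{eq:s1}, $s_1v=0$, and so $qv=0$ for every $q$ that occurs in $\mathcal E$. Then $\tau(qZ)=\tau(qZ_0)=0$, which gives $qZ=0$.
\end{proof}

\begin{cor}\label{cor:squeeze}
Every maximizer $Z$ satisfies $P_j^+ZP_j^-\ne0$ for all $j$.
\end{cor}

\begin{proof}
Suppose that $P_j^+ZP_j^-=0$. Lemma \ref{lem:block} with $\mathcal E=\{(P_j^+,P_j^-),(P_j^-,P_j^+)\}$ gives $P_jZ=0$. The lemma then applies to the set of all pairs with at least one entry in $\{P_j^+,P_j^-\}$. Every minimal projection occurs in this set, so $Z=0$, a contradiction.
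\end{proof}

\begin{theorem}\label{thm:strict}
Let $k\ge3$, and let $p'$ be obtained from $p$ by merging two parties. Then $\eps_{p'}<\eps_p$.
\end{theorem}

\begin{proof}
For $k=3$ this is Corollary \ref{cor:two} together with Theorem \ref{thm:limit}. Let $k\ge4$, and say that parties $1$ and $2$ merge. Put $K=K_1+K_2$ and $P^\pm=P_1^\pm+P_2^\pm$. Let $\A'\subset\A$ be generated by $K,K_3,\dots,K_k$. The free model for $p'$ is the subalgebra $\M'\subset\M$ generated by $\A'$ and $s$. Within \eqref{eq:Fock} we have $L^2(\M')=\bigoplus_dL^2(\A')^{\otimes(d+1)}$.

By Theorem \ref{thm:limit}, the problem for $p'$ has a maximizer $Z\in L^1(\M')$. Set
\[
Y=Z^{1/2}\sgn(Z^{1/2}KZ^{1/2})Z^{1/2}\in L^1(\M').
\]
Then $-Z\le Y\le Z$, $\bar Y=-Y$, and $\tau(KY)=\|Z^{1/2}KZ^{1/2}\|_1$. Using $Z$ in the problem for $p$ gives
\[
T_p\ge T_{p'}+\sum_{i=1,2}\Big(\|Z^{1/2}K_iZ^{1/2}\|_1-\tau(K_iY)\Big).
\]
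Both brackets are nonnegative. We assume that both vanish and derive a contradiction.

By Lemma \ref{lem:basic}(c), $(Z+Y)K_i(Z-Y)=0$ for $i=1,2$. Let $f\in\M'$ be the support projection of $Z+Y$. Then $\bar f$ is the support projection of $Z-Y$, and $fK_i\bar f=0$. Hence, for $L=p_2K_1-p_1K_2$,
\[
\langle f,L\bar fL\rangle=\tau(fL\bar fL)=0 .
\]
We have $\tau(Lx)=0$ for all $x\in\A'$, so $L\A'\perp\A'$. In every degree $d\ge1$, the first tensor factor of $L\bar fL$ lies in $L\A'$. Only degree $0$ therefore contributes to the inner product. The component of $f$ in degree $0$ is $\sum_qq\,\tau(qf)/\tau(q)$, where $q$ runs over the minimal projections of $\A'$. Since $\tau(P^\pm\bar f)=\tau(P^\mp f)$, we obtain
\[
0=\sum_\pm\frac{\tau(L^2P^\pm)}{\tau(P^\pm)^2}\,\tau(P^\pm f)\,\tau(P^\pm\bar f)=\frac{4p_1p_2}{p_1+p_2}\,\tau(P^+f)\,\tau(P^-f).
\]
So one of $P^+,P^-$ annihilates $Z+Y$, and by conjugation the other annihilates $Z-Y$. In both cases $P^+(Z\pm Y)P^-=0$, and hence $P^+ZP^-=0$. This contradicts Corollary \ref{cor:squeeze} for $p'$.
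\end{proof}

\subsection{Many parties}
Every $S\ge I$ is fully separable, and $G+tI\ge I$ holds for large $n$ when $t>1+2\sigma$. For fine partitions this elementary condition is nearly sharp.

\begin{prop}\label{prop:many}
There is an absolute constant $C$ such that, for all $k\ge3$,
\[
0<1+2\sigma-R-\eps_p\le C(1+\sigma)\Big(\sum_jp_j^2\Big)^{2/5}.
\]
\end{prop}

\begin{proof}
We have $\|Z^{1/2}K_jZ^{1/2}\|_1\le\tau(P_jZ)$, so $T_p\le1+2\sigma$ for every $p$. Splitting one party and applying Theorem \ref{thm:strict} shows that the inequality is strict.

For $\delta\in(0,1]$, let $Z$ be $\delta^{-1}$ times the spectral projection of $s$ onto the top interval of mass $\delta$. The semicircle density vanishes like a square root, so $\tau(sZ)\ge2\sigma-C\sigma\delta^{2/3}$. Put $y=(P_jZP_j)^{1/2}$. By freeness, $\tau(y^2)=p_j$ and $\|y^2-P_j\|_2^2=p_j^2(\delta^{-1}-1)$. By Lemma \ref{lem:basic}(a) with $v=P_jZ^{1/2}$,
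\begin{align*}
\|Z^{1/2}K_jZ^{1/2}\|_1=\|yK_jy\|_1&\ge\tau(K_jyK_jy)=p_j-\tfrac12\|y-K_jyK_j\|_2^2\\
&\ge p_j-2\|y-P_j\|_2^2\ge p_j-2p_j^2/\delta .
\end{align*}
Thus $T_p\ge1+2\sigma-C\sigma\delta^{2/3}-2\delta^{-1}\sum_jp_j^2$. Take $\delta=(\sum_jp_j^2)^{3/5}$.
\end{proof}

\section{Entanglement below the threshold}\label{sec:below}

\subsection{The amount of entanglement}
Let $\mathrm{SEP}$ be the set of all fully separable states, Gaussian or not. The relative entropy of entanglement is $E_R(\rho)=\inf_{\varphi\in\mathrm{SEP}}D(\rho\|\varphi)$. We turn a second-moment witness into a bounded observable. The passage to collective modes in the next proof is borrowed from the computation of integer-order output entropies of bosonic channels \cite{GLMSY}.

\begin{lemma}\label{lem:exp}
Let $S$ be a quantum covariance matrix, and let $Z>0$ be real with $h:=\|Z\|\le2^{-k}$. Define $\Lambda_Z=\E\,e^{\ii\xi^T\hat x}$, where $\xi\sim\mathcal N(0,Z)$. Then $\Lambda_Z=e^{-\hat H}$ for a self-adjoint $\hat H\ge0$, and
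\begin{gather}
\Tr(\rho_S\hat H)\le\frac{\Tr(ZS)}{2(1-h^2)},\qquad\operatorname{Var}_{\rho_S}(\hat H)\le2N(1+\|S\|)^2,\label{eq:mean}\\
\Tr(\varphi\Lambda_Z)\le\exp\Big(-\tfrac12(1-2^kh)\,w(Z^{1/2})\Big)\qquad\text{for all }\varphi\in\mathrm{SEP}.\label{eq:sepbound}
\end{gather}
\end{lemma}

\begin{proof}
For one mode and $Z=\nu I_2$, the operator $\Lambda_Z$ is a function of the number operator $\hat n$. Its mean in the thermal state with covariance $cI_2$ is $(1+\nu c)^{-1}$, and these means determine it. For any $Z>0$, write $Z=L(\bigoplus_i\nu_iI_2)L^T$ with $L$ symplectic. In terms of the number operators $\hat n_i$ of the modes $L^T\hat x$, we get
\begin{equation}\label{eq:Lambda}
\Lambda_Z=\prod_i\frac1{1+\nu_i}\Big(\frac{1-\nu_i}{1+\nu_i}\Big)^{\hat n_i},\qquad\|\Lambda_Z\|=\prod_i\frac1{1+\nu_i},\qquad\hat x^TZ\hat x=\sum_i2\nu_i(2\hat n_i+1).
\end{equation}
Under our hypothesis $\nu_i\le h\le\frac14$, so
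\[
\hat H=\sum_i\big(\log(1+\nu_i)+2\operatorname{artanh}(\nu_i)\,\hat n_i\big)\le\frac{\hat x^TZ\hat x}{2(1-h^2)} .
\]
Up to a constant, $\hat H=\hat x^TZ'\hat x$ with $0\le Z'\le Z$. By Wick's formula its variance is $2\Tr\big(Z'(S+\ii J)Z'(S-\ii J)\big)$. This proves \eqref{eq:mean}.

It suffices to prove \eqref{eq:sepbound} for $\varphi=\bigotimes_j\varphi_j$. Let $\chi_j$ be the characteristic function of $\varphi_j$, and let $\xi_j\sim\mathcal N(0,Z_j)$ be the $j$th block of $\xi$. The even integers $(\alpha_1,\dots,\alpha_k)=(2,4,\dots,2^{k-1},2^{k-1})$ satisfy $\sum_j1/\alpha_j=1$. By H\"older's inequality,
\[
\Tr(\varphi\Lambda_Z)=\E\prod_j\chi_j(\xi_j)\le\prod_j\big(\E|\chi_j(\xi_j)|^{\alpha_j}\big)^{1/\alpha_j}.
\]
On $\alpha=\alpha_j$ copies of party $j$, the operators $\hat y=\alpha^{-1/2}\sum_{l=1}^\alpha(-1)^l\hat x^{(l)}$ are again canonical quadratures. Since $\chi_j(-\xi_j)=\overline{\chi_j(\xi_j)}$,
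\[
|\chi_j(\xi_j)|^\alpha=\Tr\big(\varphi_j^{\otimes\alpha}e^{\ii\sqrt\alpha\,\xi_j^T\hat y}\big).
\]
Hence $\E|\chi_j(\xi_j)|^\alpha\le\|\Lambda_{\alpha Z_j}\|=\prod_i(1+\alpha\nu_{ji})^{-1}$ by \eqref{eq:Lambda}, where the $\nu_{ji}\le h$ are as in \eqref{eq:wnu}. Finally, $\alpha^{-1}\log(1+\alpha\nu_{ji})\ge(1-2^kh)\nu_{ji}$, and \eqref{eq:wnu} gives \eqref{eq:sepbound}.
\end{proof}

\begin{theorem}\label{thm:volume}
Let $k\ge3$, fix $0\le\eps<\eps_p$, and put $S=S_G+\eps I$. There is $c=c(\sigma,p,\eps)>0$ such that, almost surely,
\[
E_R(\rho_S)\ge cn\quad\text{for all large }n,\qquad\inf_{\varphi\in\mathrm{SEP}}\|\rho_S-\varphi\|_1\to2 .
\]
\end{theorem}

\begin{proof}
Take $V_n$ from Proposition \ref{prop:lower} with $R+\eps<t<T_p$. By Theorem \ref{th:LNS} there are constants $c_1,C_1>0$ such that, almost surely for large $n$,
\[
w(V_n)-\Tr(V_n^TSV_n)\ge c_1N,\qquad\|V_n\|\le C_1,\qquad\|S\|\le C_1 .
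\]
Apply Lemma \ref{lem:exp} with $Z=\beta(V_nV_n^T+\delta_nI)$. Here $\beta>0$ is a small constant, and $\delta_n>0$ is so small that it changes $w(Z^{1/2})$ and $\Tr(ZS)$ by $o(N)$. We obtain
\[
\Delta:=-\Tr(\rho_S\hat H)-\log\sup_{\varphi\in\mathrm{SEP}}\Tr(\varphi e^{-\hat H})\ge\big(\tfrac12c_1\beta-C_2\beta^2-o(1)\big)N,
\]
where $C_2$ depends only on $C_1$ and $k$. For $\beta$ small enough, $\Delta\ge cn$ for large $n$.

Measure $\hat H$. Monotonicity of the relative entropy and the Gibbs variational inequality give $D(\rho_S\|\varphi)\ge\Delta$ for every $\varphi\in\mathrm{SEP}$. Next consider the event $\hat H\le\Tr(\rho_S\hat H)+\Delta/2$. By Chebyshev's inequality and \eqref{eq:mean}, it has probability $1-O(1/n)$ in the state $\rho_S$. By Markov's inequality for $e^{-\hat H}$, it has probability at most $e^{-\Delta/2}$ in every $\varphi\in\mathrm{SEP}$.
\end{proof}

\subsection{Concentrating the entanglement}
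The low-order bound of Section \ref{sec:low} shows that this entanglement cannot be moved into few modes by Gaussian means.

\begin{theorem}\label{thm:noconc}
There is $c=c(\sigma,k)>0$ with the following property. Fix $\eps>0$. Almost surely, for all large $n$, every output of a local Gaussian protocol on any number of copies of $\rho_{S_G+\eps I}$ is fully separable if it has at most $c\min(\eps^2,1)\,n$ modes in total. The protocol may depend on $G$.
\end{theorem}

\begin{proof}
Take $c=\min(1,(2C_0)^{-2})$ and $r=2\lfloor c\min(\eps^2,1)n\rfloor$. By Proposition \ref{prop:low} and Theorem \ref{th:LNS}, for large $n$,
\[
t_n^{(r)}\le R+\eps/2+N^{-1/4}\le\lambda_{\max}(\ii J-G)+\eps .
\]
So $S_G+\eps I$ passes the test of order $r$, and Proposition \ref{prop:protocol} applies.
\end{proof}

Combining Corollary \ref{cor:two} with Theorems \ref{thm:limit}, \ref{thm:strict}, \ref{thm:volume} and \ref{thm:noconc} gives the picture announced in the introduction.

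\begin{cor}
Let $k\ge3$, and let $\eps_-$ be the largest of the thresholds $\eps_{p'}$, where $p'$ is obtained from $p$ by merging two parties. The interval $(\eps_-,\eps_p)$ is nonempty. For each $\eps$ in it there is $c>0$ such that, almost surely for all large $n$, the state $\rho_{S_G+\eps I}$ has the following properties.
\begin{enumerate}[\upshape(i)]
\item It becomes fully separable when any two parties merge. In particular, it is separable across every bipartition of the parties.
\item Its relative entropy of entanglement among the $k$ parties is at least $cn$.
\item No local Gaussian protocol on any number of its copies produces an entangled state with at most $cn$ modes.
\end{enumerate}
\end{cor}

These states are entangled and pass all tests of order up to a constant multiple of $n$. Thus the order $N$ in Proposition \ref{prop:tests} is optimal up to a constant factor for every $k\ge3$, whereas order $4$ suffices for two parties.

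\end{document}
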